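\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F_{n,\epsilon}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On Hermite function approximation with an unknown scaling\\ and the number of random evaluations it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many evaluations of a function on $\R^d$ are needed to approximate it by Hermite functions when the right scaling is not known. The dimension $d$ is fixed, the scaling matrix ranges over a known compact set, and the methods are randomized, with a small probability of failure. Errors are measured in $L^2$, down to a level exponentially small in the degree. The cost depends on the dimension $N$ of the approximation space and on one number $W$, which equals $1+\frac2\pi\log A$ for a factor in $[1,A]$ on the line. We first show that, if some scaling reaches a given tolerance, then $O(WN/\log^dK)$ evaluations produce a scaling that reaches $K$ times this tolerance at a constant multiple of the degree. Here $K$ must exceed a constant. For large $W$ and large degree this count is optimal. We then show that, for large degree, $(1+\delta)N$ adaptively chosen evaluations match the error of the best scaling up to a factor independent of the degree. If the points are chosen in advance, the sharp count is instead $(1+O(\delta))WN$, where $\delta$ is the probability of failure. This answers, for Hermite functions, the question of Tang and Zhou on finding the scaling from few evaluations.
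\end{abstract}

\section{Introduction}

In uncertainty quantification with Gaussian inputs one has to approximate a function $f$ on $\R^d$ from its values, and each value may require the solution of a differential equation. Tang and Zhou \cite{TZ} proposed least squares with Hermite functions and mapped random points for this task. Its accuracy depends strongly on a \emph{scaling factor}: one expands in $\tilde H_k(\alpha y)$, and a poor $\alpha$ can ruin the convergence. The classical rule of Tang \cite{Tang} takes $\alpha$ of order $\sqrt n/M$, where $n$ is the degree and $[-M,M]$ is the effective support of $f$ at a tolerance $\epsilon$. This rule presupposes that $M$ is known. Tang and Zhou asked how to find an acceptable $M$ from only a few evaluations. They also asked how the distribution of the points should be related to the scaling.

The theory has since advanced on two sides. For a \emph{known} space of dimension $N$, the analysis of \cite{CDL} led to designs with $O(N\log N)$ points \cite{CM,NJZ}, then $O(N)$ points \cite{DC}, and finally $(1+\delta)N$ points \cite{CD}. For a function with \emph{known} decay in space and frequency, Hu and Yu \cite{HY1,HY2} identified the optimal scaling by balancing the two truncation errors. There are also methods that adjust the scaling through indicators \cite{XSC}, or that optimize a coordinate transformation \cite{Saleh}. To our knowledge, these works do not determine how many evaluations it takes to find a good scaling.

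One may regard the union of all scaled spaces as a nonlinear model class. The general theory \cite{CP,EST,Adcock} then suggests sampling from the upper envelope of the reciprocal Christoffel functions. Its sample bounds are at least as large as the integral of this envelope. The asymptotic form of that integral, denoted by $WN$ below, is of order $N\log^dA$ when each coordinate has its own factor in $[1,A]$ and $A$ is large. It is natural to suspect that $WN$ is the price of not knowing the scaling. We show that it is the exact price for points chosen in advance, and that adaptive sampling avoids it.

Our main results are the following. They hold with probability $1-\delta$, in any fixed dimension, and for any compact set of invertible scaling matrices.
\begin{itemize}
\item \emph{Finding the scaling} (Theorem \ref{thm:pilot}). Suppose that $\|f\|\le1$ and that some scaling reaches a given tolerance $\epsilon\ge e^{-n}$. For $K_0(d,\delta)\le K\le1/\epsilon$, a simple rejection rule with $O(WN/\log^dK)$ evaluations finds the effective support. The resulting scaling reaches the accuracy $K\epsilon$ at a constant multiple of the degree. The number of evaluations can be far smaller than $N$.
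\item \emph{Matching the best scaling} (Theorems \ref{thm:oracle} and \ref{thm:uniform}). For large $n$, the error of the best scaling is matched, up to a factor independent of $n$ and an exponentially small remainder, by $(1+\delta)N$ adaptive or $(1+\delta)WN$ nonadaptive evaluations. No tolerance is needed for this. If a tolerance $\epsilon\ge e^{-cn}$ is given, then $(1+\delta)N+O(WN/\log^dK)$ adaptive evaluations suffice, with constants independent of the set of scalings.
\item \emph{Optimality} (Theorem \ref{thm:lower}). Let $n$ be large compared with $\log(1/\epsilon)$, and let $K\epsilon$ be small. Then the leading terms $N$ and $WN$ are necessary up to factors $1-O(\delta)$. The order $WN/\log^dK$ is necessary even for the weaker task of naming a suitable linear space of dimension at most $cWN$.
\end{itemize}
The proofs borrow several known ideas. These are the leave-one-out argument for random convex hulls \cite{Efron}, Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kov}, localization in phase space \cite{Daub,Folland}, spectrum-blind sampling on shifted lattices \cite{FB,ME}, and the dimension count behind Landau's density theorem \cite{Landau}.

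Section 2 states the problem and collects the localization estimates. Section 3 treats the choice of the scaling, and Section 4 the approximation itself. The lower bounds are proved in Section 5, and the last section lists what remains open.

\section{Approximation with an unknown scaling}

We write $\|\cdot\|$ and $\|\cdot\|_E$ for the norms of $L^2(\R^d)$ and $L^2(E)$. For matrices, $\|\cdot\|$ is the spectral norm. The closed ball of radius $\beta$ about the origin is $B_\beta$, and $\omega_d=|B_1|$. The \emph{spectrum} of $g$ is the support of $\hat g(\xi)=(2\pi)^{-d/2}\int g(y)e^{-i\xi\cdot y}dy$. Cubes are parallel to the axes. The positive constants $C,c$ may change from line to line, and depend only on $d$ unless we say otherwise.

\subsection{The recovery problem}

For $n\ge1$, the Hermite functions of total degree at most $n$ span
\[
V_n=\{q(y)e^{-|y|^2/2}:\ q\text{ a real polynomial},\ \deg q\le n\},\qquad N=\dim V_n=\binom{n+d}{d}.
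\]
Let $\cS$ be a nonempty compact set of invertible real $d\times d$ matrices. Put
\[
V_n(S)=\{v(S\,\cdot):v\in V_n\},\qquad e_n(f)=\min_{S\in\cS}\dist(f,V_n(S)).
\]
Thus $e_n(f)$ is the error of the orthogonal projection with the best scaling. We consider real Borel functions $f\in L^2(\R^d)$, with no smoothness assumption, and set
\[
\cF=\{f:\ \|f\|\le1,\ e_n(f)\le\epsilon\}.
\]

A \emph{method} is a measurable randomized procedure that evaluates $f$ at no more than $m$ points. It is \emph{adaptive} if a point may depend on earlier values of $f$, and \emph{nonadaptive} otherwise. Throughout, $0<\delta\le1/4$. We denote by $m^{\rm ad}$ and $m^{\rm non}$ the least $m$ for which an adaptive, respectively nonadaptive, method returns $f^\#\in L^2$ with
\begin{equation}\label{eq:task}
\Pr\{\|f-f^\#\|\le K\epsilon\}\ge1-\delta\qquad\text{for every }f\in\cF .
\end{equation}
The method may use $\cS,n,\epsilon,K$ and $\delta$.

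\subsection{The envelope}

Define
\[
r(u)=(2-|u|^2)_+^{1/2},\qquad \sigma(u)=\frac{d!\,\omega_d}{(2\pi)^d}\,r(u)^d .
\]
The ball of radius $\sqrt2$ in $\R^{2d}$ has volume $(2\pi)^d/d!$, so $\sigma$ is a probability density. In the variable $u=y/\sqrt n$, it is the sampling density proposed in \cite{NJZ} for a known scaling. The number that governs our problem is
\begin{equation}\label{eq:W}
W=W(\cS)=\int_{\R^d}\max_{S\in\cS}|\det S|\,\sigma(Su)\,du\ \ge1 .
\end{equation}
We also use the simpler function
\[
w(u)=\sup\{|\det S|:\ S\in\cS,\ |Su|<1\},\qquad\sup\emptyset=0 .
\]
The integrand in \eqref{eq:W} lies between $c\,w(u)$ and $C\,w(u/2)$. Hence $\int w\asymp W$.

\begin{remark}\label{rem:W}
For $d=1$ and $\cS=[1,A]$, the integrand in \eqref{eq:W} equals $A\sigma(Au)$ for $|u|\le1/A$, equals $1/(\pi|u|)$ for $1/A\le|u|\le1$, and equals $\sigma(u)$ for $|u|\ge1$. Therefore
\[
W=1+\frac2\pi\log A .
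\]
In dimension $d$, integration of $w$ gives $W\asymp1+\log A$ for one common factor in $[1,A]$, and $W\asymp(1+\log A)^d$ for one such factor per coordinate. For all matrices with singular values in $[1,A]$ and $d\ge2$, it gives $W\asymp A^{d-1}$.
\end{remark}

\subsection{Localization in space and frequency}

The first lemma expresses the familiar fact that $V_n$ occupies the ball $|y|^2+|\xi|^2\le2n$ in phase space. Put $R=2e\sqrt d$.

\begin{lemma}\label{lem:loc}
\begin{enumerate}
\item[(a)] If $v\in V_n$, then $v$ and $\hat v$ have norm at most $e^{-n}\|v\|$ outside $B_{R\sqrt n}$.
\item[(b)] For $\theta>0$ there are $h_0,C,c>0$, depending on $d,\theta$, with the following property. For all $v\in V_n$ and $u\in\R^d$ there is $g$ with spectrum in $B_{(r(u)+\theta)\sqrt n}$ such that $\|g\|\le\|v\|$ and
\[
\|v-g\|_{\sqrt n(u+B_{h_0})}\le Ce^{-cn}\|v\| .
\]
\item[(c)] Let $a,b>0$ and $a^2+b^2<2$. There are $C,c>0$, depending on $d,a,b$, such that every real $g\in L^2$ with spectrum in $B_{b\sqrt n}$ satisfies
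\[
\dist(g,V_n)\le\|g\|_{\{|y|>a\sqrt n\}}+Ce^{-cn}\|g\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The three-term recurrence gives $\|y_iv\|\le\sqrt{2(j+1)}\|v\|$ for $v\in V_j$. Applying it $n$ times yields $\int|y|^{2n}|v|^2\le(4dn)^n\|v\|^2$ for $v\in V_n$. This proves (a) for $v$. The complex span of $V_n$ is invariant under the Fourier transform, so (a) holds for $\hat v$ too.

For $z=(x,\xi)\in\R^{2d}$ let $\phi_z(y)=\pi^{-d/4}e^{i\xi\cdot y-|y-x|^2/2}$. For $\Omega\subset\R^{2d}$ let
\[
\mathcal T_\Omega g=(2\pi)^{-d}\int_\Omega\langle g,\phi_z\rangle\phi_z\,dz .
\]
We use three standard facts \cite{Daub,Folland}. First, $\mathcal T_{\R^{2d}}$ is the identity, and $\|\mathcal T_\Omega g\|^2\le(2\pi)^{-d}\int_\Omega|\langle g,\phi_z\rangle|^2dz$. Second, the marginals of $(2\pi)^{-d}|\langle g,\phi_z\rangle|^2$ in $x$ and $\xi$ are the convolutions of $|g|^2$ and $|\hat g|^2$ with $\pi^{-d/2}e^{-|\cdot|^2}$. Third, the orthogonal projection $\Pi_n$ onto the complex span of $V_n$ satisfies
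\begin{equation}\label{eq:poi}
\|\Pi_n\phi_z\|^2=\Pr\{\mathrm{Poisson}(|z|^2/2)\le n\}.
\end{equation}

For (b), take $h_0=\min\{1/10,\theta^2/36\}$ and
\[
\Omega_0=\{|z|^2\le(2+h_0)n\},\qquad \Omega_1=\Omega_0\cap\{|x-\sqrt n\,u|\le2h_0\sqrt n\}.
\]
Since $|\langle v,\phi_z\rangle|\le\|v\|\|\Pi_n\phi_z\|$, the Poisson tail bound gives $\|\mathcal T_{\Omega_0^c}v\|\le Ce^{-cn}\|v\|$. For $z\in\Omega_0\setminus\Omega_1$, the function $\phi_z$ has exponentially small norm on $\sqrt n(u+B_{h_0})$. As $|\Omega_0|\le Cn^d$, the same holds for $\mathcal T_{\Omega_0\setminus\Omega_1}v$. The set $\Omega_1$ is empty if $|u|\ge2$. Otherwise its points satisfy $|\xi|^2\le(r(u)^2+9h_0)n$, so that $|\xi|\le(r(u)+\theta/2)\sqrt n$. Hence the Fourier transform of $\mathcal T_{\Omega_1}v$ has norm at most $Ce^{-cn}\|v\|$ outside $B_{(r(u)+\theta)\sqrt n}$. Truncating it to this ball defines $g$.

For (c), choose $h>0$ with $(a+h)^2+(b+h)^2<2$, and let $\Omega=B_{(a+h)\sqrt n}\times B_{(b+h)\sqrt n}$. The formula for the marginals gives
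\[
\|\mathcal T_{\Omega^c}g\|\le\|g\|_{\{|y|>a\sqrt n\}}+Ce^{-cn}\|g\|.
\]
By \eqref{eq:poi}, $\|\phi_z-\Pi_n\phi_z\|\le Ce^{-cn}$ on $\Omega$. Thus $\|(I-\Pi_n)\mathcal T_\Omega g\|\le Ce^{-cn}\|g\|$, and (c) follows.
\end{proof}

All our cutoff functions are convolutions with the following kernel.

\begin{lemma}\label{lem:ker}
For $\gamma,\beta>0$ there is a probability density $\psi_{\gamma,\beta}$ on $\R^d$ with spectrum in $B_\beta$ and with mass at most $Ce^{-c\gamma\beta}$ outside $[-\gamma,\gamma]^d$.
\end{lemma}

\begin{proof}
By taking products it suffices to treat $d=1$, and we may assume $\gamma\beta\ge2e$. Put $j=\lfloor\gamma\beta/(2e)\rfloor$ and $s=\beta y/(2j)$, and normalize $(\sin s/s)^{2j}$. Its integral in $s$ is at least $c/\sqrt j$. The region $|y|>\gamma$ lies in $|s|>e$ and contributes at most $Ce^{-2j}/j$.
\end{proof}

\section{Finding the scaling from few evaluations}

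In \cite{TZ} the effective support is given, a fixed proportion of the outermost points is dropped, and the largest remaining point fixes the scaling. We let the values of $f$ decide which points to drop.
\begin{itemize}
\item \emph{Step 1.} Draw $y_1,\dots,y_{m_1}$ independently from the density $p(y)$ proportional to $w(y/(R\sqrt n))$, and evaluate $f$ there.
\item \emph{Step 2.} Independently, keep each $y_j$ with probability
\[
\min\Big\{1,\ \frac{\delta f(y_j)^2}{8\epsilon^2m_1p(y_j)}\Big\}.
\]
\item \emph{Step 3.} Among the matrices whose columns are $d$ kept points, let $M$ maximize $|\det M|$. Return
\[
P=M[-2,2]^d,\qquad S^\#=\sqrt n\,M^{-1}.
\]
If fewer than $d$ points are kept, return $P=\emptyset$ and $S^\#=I$.
\end{itemize}
For $d=1$, $|M|$ is the largest modulus of a kept point, and Step 3 is Tang's rule. The matrix $S^\#$ need not belong to $\cS$.

The sample will be much too sparse to resolve $f$. It can only certify that $f$ is small outside $P$ apart from an exceptional set of small measure. The next lemma removes that set. We use the following case of Kovrijkine's theorem \cite{Kov}. If $g\in L^2(\R^d)$ has spectrum in $B_\beta$, and the measurable set $E$ fills at least half of every cube of side $a$, then
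\begin{equation}\label{eq:kov}
\|g\|\le e^{C(1+a\beta)}\|g\|_E .
\end{equation}

\begin{lemma}\label{lem:slab}
Let $g\in L^2$ have spectrum in $B_1$. Let $U=\{x:|x\cdot\mathbf e|\le a\}$, where $|\mathbf e|=1$ and $a\ge0$. If $Z$ is measurable and $|Z|\le k^d$ with $k\ge1$, then
\[
\|g\|_{(2U)^c}\le e^{Ck}\|g\|_{(U\cup Z)^c}.
\]
The constant $C$ does not depend on $a$.
\end{lemma}

\begin{proof}
Rotate so that $x\cdot\mathbf e=x_1$, and put $\eta=\|g\|_{(U\cup Z)^c}$. The set $U\cup Z$ fills at most $3/8$ of any cube of side $8\max\{a,k\}$. By \eqref{eq:kov},
\[
\|g\|\le e^{C_1\max\{a,k\}}\eta .
\]
This settles the case $a\le k$.

For $a>k$, let $\chi(x_1)$ be the one-dimensional convolution of $1_{\{|x_1|\ge3a/2\}}$ with $\psi_{a/2,\beta}$. Since $a\ge1$, we can fix $\beta=\beta(d)$ so large that $\chi\le e^{-C_1a}$ on $U$ and $\chi\ge1/2$ outside $2U$. Also $0\le\chi\le1$. Hence
\[
\|g\chi\|_{Z^c}\le\eta+e^{-C_1a}\|g\|\le2\eta .
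\]
The spectrum of $g\chi$ lies in $B_{1+\beta}$, and $Z^c$ fills at least half of every cube of side $2k$. A second use of \eqref{eq:kov} gives $\|g\|_{(2U)^c}\le2\|g\chi\|\le e^{Ck}\eta$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:pilot}
There are an integer $\kappa=\kappa(d)$ and constants $C_0,K_0$, depending only on $d,\delta$, with the following property. Let $\epsilon\ge e^{-n}$, $K_0\le K\le1/\epsilon$, and
\[
m_1=\Big\lceil C_0\frac{WN}{\log^dK}\Big\rceil .
\]
Let $f\in\cF$, and fix $S\in\cS$ with $\dist(f,V_n(S))\le\epsilon$. With probability at least $1-\delta$, the output of Steps 1--3 satisfies
\begin{equation}\label{eq:pilot}
\|f\|_{P^c}\le K\epsilon,\qquad \dist\big(f,V_{\kappa n}(S^\#)\big)\le K\epsilon ,
\end{equation}
and, if $P\ne\emptyset$, also $\|SM\|\le R\sqrt{dn}$.
\end{theorem}

\begin{proof}
Put $E_S=\{y:|Sy|<R\sqrt n\}$. Apply Lemma \ref{lem:loc}(a) to the projection of $f$ onto $V_n(S)$. It shows that $\|f\|_{E_S^c}\le2\epsilon$, and that $\|f-g\|\le2\epsilon$ for a real function $g$ with spectrum in $S^\top B_{R\sqrt n}$.

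\emph{The kept points.} The expected number of kept points in a set is the integral over that set of
\[
\lambda(y)=\min\Big\{m_1p(y),\ \frac{\delta f(y)^2}{8\epsilon^2}\Big\}.
\]
Since $\int_{E_S^c}\lambda\le\delta/2$, all kept points lie in $E_S$ with probability at least $1-\delta/2$. In that case the columns of $SM$ have length at most $R\sqrt n$, which gives the bound on $\|SM\|$.

Let $P_0=\frac12P$. Call a point of a sample \emph{special} if it is one of the $d$ columns selected in Step 3. If fewer than $d$ points are kept, call all of them special. Almost surely the determinants are nonzero and the maximizing set of columns is unique. So there are at most $d$ special points.

Add one more independent point to the sample, and apply the same keeping rule to it. Suppose it is kept and lies outside $P_0$. We claim that it is special in the enlarged sample. This is clear if $P_0=\emptyset$. Otherwise Cramer's rule shows that substituting it for some column of $M$ increases $|\det M|$, so the new maximizer must use it. By exchangeability,
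\[
\frac1{m_1}\,\E\int_{P_0^c}\lambda\le\frac d{m_1+1}.
\]
Thus, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:loo}
\int_{P_0^c}\lambda\le\frac{2d}\delta .
\end{equation}
From now on we assume that both events occur.

\emph{The effective support.} Let $Z$ be the set of $y\in E_S\setminus P_0$ where $\lambda(y)=m_1p(y)$. On the rest of $E_S\setminus P_0$ we have $f^2=8\epsilon^2\lambda/\delta$. Hence \eqref{eq:loo} gives
\[
\|g\|_{(P_0\cup Z)^c}\le C\epsilon/\delta .
\]
On $E_S$ we have $p\ge c|\det S|n^{-d/2}/W$. So \eqref{eq:loo} also gives
\[
(R\sqrt n)^d|\det S|\,|Z|\le\frac{CWn^d}{\delta m_1}\le k^d,\qquad k:=c_1\log K .
\]
Here $c_1=c_1(d)$ is chosen so that the factor $e^{Ck}$ in Lemma \ref{lem:slab} is at most $\sqrt K$. Then $C_0$ is chosen to make the last inequality true, and $K_0$ so large that $k\ge1$.

In the variable $x=R\sqrt n\,Sy$, the function $g$ has spectrum in $B_1$ and $Z$ has measure at most $k^d$. If $P_0\ne\emptyset$, it is the intersection of $d$ symmetric slabs, and $P$ is the intersection of their doubles. Apply Lemma \ref{lem:slab} to each slab. If $P_0=\emptyset$, apply it with $a=0$. In both cases,
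\begin{equation}\label{eq:tail}
\|g\|_{P^c}\le C\sqrt K\,\epsilon/\delta .
\end{equation}
For large $K_0$ this proves the first inequality in \eqref{eq:pilot}. If $P=\emptyset$, it proves the second as well.

\emph{The scaling.} Let $P\ne\emptyset$. In the variable $S^\#y$, the set $P$ lies in $B_{2\sqrt{dn}}$. By the bound on $\|SM\|$, the spectrum of $g$ in this variable lies in $B_{R^2\sqrt{dn}}$. Apply Lemma \ref{lem:loc}(c) with $a=b=1/2$ and degree $\kappa n$, where $\kappa=\kappa(d)$ is large. Since $\|g\|\le1$, we obtain
\[
\dist(g,V_{\kappa n}(S^\#))\le\|g\|_{P^c}+Ce^{-n}.
\]
Together with \eqref{eq:tail} and $\|f-g\|\le2\epsilon$, this completes the proof.
\end{proof}

\begin{remark}
As an example, let $d=1$, $\cS=[1,A]$ and $\epsilon=\exp(-n^{2/3})$. Taking $K=\epsilon^{-1/100}$ gives up one percent of the correct digits. For large $n$, the scaling is then found from $O(n^{1/3}(1+\log A))$ evaluations. Once $S^\#$ is known, one linear least-squares fit in $V_{\kappa n}(S^\#)$, with the $O(N)$ points of \cite{DC} or \cite{CD}, completes the approximation.
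\end{remark}

\section{Approximation with the minimal number of evaluations}

The procedure just described loses a constant factor in the number of points. We now remove this loss. The idea is to cut the effective support into small cubes. On each cube $f$ is close to a function whose spectrum is unknown but occupies few frequency cells. We add shifted lattices, one at a time, to the cube where the estimated error is largest.

\subsection{Recovery on a parallelepiped}

\begin{proposition}\label{prop:main}
For $D\ge1$ there are $K_1,c_2,n_0$, depending only on $d,D,\delta$, with the following property. Let $n\ge n_0$ and $P=M[-1,1]^d$, with $M$ invertible. There is an adaptive method, depending only on $n,M,D,\delta$, that uses at most $(1+\delta)N$ evaluations and returns $f^\#$ supported in $P$. For every $f\in L^2$, every invertible $S$ with $\|SM\|\le D\sqrt n$ and every $v\in V_n(S)$,
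\begin{equation}\label{eq:prop}
\Pr\big\{\|f-f^\#\|_P\le K_1(\|f-v\|+e^{-c_2n}\|v\|)\big\}\ge1-\delta .
\end{equation}
If in addition $S$ is known to lie in $\cS$, a nonadaptive method achieves \eqref{eq:prop} with at most $(1+\delta)WN$ evaluations.
\end{proposition}

\begin{proof}
Substitute $y=Mx$. This multiplies all norms by the same factor. We may therefore assume
\[
P=[-1,1]^d,\qquad v(x)=v_0(\sqrt n\,Tx),\qquad v_0\in V_n,\qquad T=SM/\sqrt n,\qquad\|T\|\le D .
\]
Let $\theta\in(0,1)$ be small. The letter $C_D$ denotes constants that depend only on $d,D$.

\emph{Step 1: local spectra.} Partition $P$ into cubes $Q$ of side $h$ with centers $x_Q$. Let $Q'$ and $Q^+$ be the concentric cubes of sides $(1+\theta/2)h$ and $(1+\theta)h$. Choose $h=h(d,D,\theta)$ so small that $D\sqrt d\,h\le h_0$, with $h_0$ from Lemma \ref{lem:loc}(b), and that $|r(Tx)-r(Tx_Q)|\le\theta$ on $Q$ whenever $\|T\|\le D$. Put
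\[
\chi_Q=1_{Q'}*\psi_{\theta h/4,\,\theta n},\qquad f_Q=f\chi_Q1_{Q^+}.
\]
For large $n$ we have $\chi_Q\ge1/2$ on $Q$, and $\chi_Q$ is exponentially small outside $Q^+$.

Take the function from Lemma \ref{lem:loc}(b) for $v_0$ and $u=Tx_Q$, compose it with $\sqrt n\,T$, and multiply by $\chi_Q$. For a suitable $c_2$ and large $n$, the resulting function $g_Q$ satisfies
\begin{equation}\label{eq:eta}
\|f_Q-g_Q\|\le\eta:=\|f-v\|+e^{-c_2n}\|v\| .
\end{equation}
Its spectrum lies in $n(T^\top B_{r(Tx_Q)+\theta}+B_\theta)$. Let $\Sigma_Q$ be the set of $\nu\in\Z^d$ for which the cell $\theta n(\nu+[0,1)^d)$ meets this set, and let $s_Q=\#\Sigma_Q$. All $\Sigma_Q$ lie in one finite set $\mathcal I$ that depends only on $d,D,\theta$.

After division by $n$, these cells lie within distance $C_D\theta$ of the ellipsoid $T^\top B_{r(Tx_Q)}\subset B_{2D}$. Passing to such a neighborhood increases the volume of a convex subset of $B_{2D}$ by at most $C_D\theta$. Consequently,
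\begin{equation}\label{eq:count}
d!\Big(\frac\theta{2\pi}\Big)^d(s_Q+1)\le|\det T|\,\sigma(Tx)+C_D\theta\qquad\text{for all }x\in Q .
\end{equation}

\emph{Step 2: the cost.} For $t\in\mathbb T^d=[0,2\pi)^d$, a \emph{round} in $Q$ consists of evaluating $f$ on $Q^+\cap(\theta n)^{-1}(t+2\pi\Z^d)$. For large $n$ it takes at most
\[
q=\big((1+2\theta)h\theta n/(2\pi)\big)^d
\]
evaluations. Integrate \eqref{eq:count} over $P$, and use $n^d/d!\le N$ and $W\ge1$. If $\theta$ is small in terms of $d,D,\delta$, we get
\begin{equation}\label{eq:budget}
q\sum_Q(s_Q+1)\le(1+\delta)N,\qquad q\sum_Q\big(\max_Ss_Q+1\big)\le(1+\delta)WN .
\end{equation}
The maximum is over $S\in\cS$ with $\|SM\|\le D\sqrt n$. We fix such a $\theta$. The number of cubes and the set $\mathcal I$ are now independent of $n$.

\emph{Step 3: candidates and scores.} Let $\mathcal H=L^2([0,\theta n)^d)$. The Zak transform
\[
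\mathcal Zg(t)(\xi)=\sum_{\nu\in\Z^d}\hat g(\xi+\theta n\nu)e^{i\nu\cdot t}
\]
is unitary from $L^2(\R^d)$ onto $L^2(\mathbb T^d;\mathcal H)$, with normalized measure on $\mathbb T^d$. Put $F_Q=\mathcal Zf_Q$ and $G_Q=\mathcal Zg_Q$. By Poisson summation, for almost every $t$ the round at $t$ determines $F_Q(t)$. Moreover, $G_Q$ is an $\mathcal H$-valued trigonometric polynomial with frequencies in $\Sigma_Q$, and $\|F_Q-G_Q\|\le\eta$ by \eqref{eq:eta}.

Draw $t_0,t_1,\dots,t_{\#\mathcal I}$ independently and uniformly. For each nonempty $\Sigma\subset\mathcal I$, the matrix
\[
(e^{i\nu\cdot t_l})_{1\le l\le\#\Sigma,\ \nu\in\Sigma}
\]
is almost surely invertible, because its determinant is a nonzero trigonometric polynomial. Let $G_{Q,\Sigma}$ have frequencies in $\Sigma$ and interpolate $F_Q$ at $t_1,\dots,t_{\#\Sigma}$. Set $G_{Q,\emptyset}=0$. The \emph{score} of a candidate is
\[
\rho_{Q,\Sigma}=\|F_Q(t_0)-G_{Q,\Sigma}(t_0)\|_{\mathcal H}.
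\]
There is $L=L(d,D,\delta)$ such that, with probability at least $1-\delta$, the following hold for all $Q,\Sigma,l$:
\begin{enumerate}
\item[(i)] $\|F_Q(t_l)-G_Q(t_l)\|_{\mathcal H}\le L\eta$;
\item[(ii)] the inverses of the interpolation matrices have norm at most $L$;
\item[(iii)] $\|G_Q-G_{Q,\Sigma}\|\le L\|G_Q(t_0)-G_{Q,\Sigma}(t_0)\|_{\mathcal H}$.
\end{enumerate}
Indeed, the number of conditions is fixed, so it suffices that each fails with uniformly small probability as $L\to\infty$. For (i) this is Markov's inequality. For (ii) it follows from almost sure invertibility. For (iii), condition on $t_1,\dots,t_{\#\mathcal I}$ and suppose that $G=G_Q-G_{Q,\Sigma}\ne0$. Then $\|G(t)\|_{\mathcal H}^2/\|G\|^2$ is a nonnegative scalar trigonometric polynomial with mean one and frequencies in $\mathcal I-\mathcal I$. These polynomials form a compact set in the uniform norm, and each vanishes only on a null set. Hence the measure of the set where such a polynomial is below $L^{-2}$ tends to zero uniformly.

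Assume (i)--(iii). From (i) and (ii) we get the first inequality below, and from (i) and (iii) the second:
\begin{equation}\label{eq:score}
\rho_{Q,\Sigma_Q}\le L'\eta,\qquad
\|F_Q-G_{Q,\Sigma}\|\le(1+L^2)\eta+L\rho_{Q,\Sigma},
\end{equation}
where $L'=L+L^2\#\mathcal I$.

\emph{Step 4: distributing the rounds.} The rounds at $t_0,\dots,t_j$ in $Q$ determine
\[
\rho_Q(j)=\min_{\#\Sigma\le j}\rho_{Q,\Sigma}.
\]
This number is nonincreasing in $j$, and it is at most $L'\eta$ for $j\ge s_Q$.

The adaptive method performs the round at $t_0$ in every cube and sets $j_Q=0$. It then repeatedly selects a cube with the largest $\rho_Q(j_Q)$, increases its $j_Q$ by one, and performs the new round. It stops when $\lfloor(1+\delta)N/q\rfloor$ rounds have been used, or when the selected cube already has $j_Q=\#\mathcal I$. As long as the largest score exceeds $L'\eta$, the selected cube has $j_Q<s_Q$. This can happen at most $\sum_Qs_Q$ times. By \eqref{eq:budget}, the method therefore ends with $\rho_Q(j_Q)\le L'\eta$ for all $Q$.

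The nonadaptive method takes $j_Q=\max_Ss_Q$, which does not depend on $f$. It reaches the same conclusion within the second budget in \eqref{eq:budget}.

In either case, let $\Sigma$ attain $\rho_Q(j_Q)$, and define $f^\#=\operatorname{Re}(\mathcal Z^{-1}G_{Q,\Sigma})/\chi_Q$ on $Q$. By \eqref{eq:score},
\[
\|f-f^\#\|_Q\le2(1+L^2+LL')\eta .
\]
Summing over the fixed number of cubes proves \eqref{eq:prop}.
\end{proof}

\subsection{Matching the best scaling}

\begin{theorem}\label{thm:oracle}
There are $K,c,n_0$, depending on $\cS$ and $\delta$, such that for $n\ge n_0$ there exist
\begin{enumerate}
\item[(a)] an adaptive method with at most $(1+\delta)N$ evaluations, and
\item[(b)] a nonadaptive method with at most $(1+\delta)WN$ evaluations,
\end{enumerate}
each of which returns $S^*\in\cS$ and $v^*\in V_n(S^*)$ with
\begin{equation}\label{eq:oracle}
\Pr\big\{\|f-v^*\|\le K\big(e_n(f)+e^{-cn}\|f\|\big)\big\}\ge1-\delta\qquad\text{for every }f\in L^2(\R^d).
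\end{equation}
\end{theorem}

\begin{proof}
Let $a=R\max_{\cS}\|S^{-1}\|$. Apply Proposition \ref{prop:main} with $M=a\sqrt n\,I$ and $D=a\max_{\cS}\|S\|$. Let $v$ be the projection of $f$ onto a best space $V_n(S)$, so that $\|v\|\le\|f\|$. Lemma \ref{lem:loc}(a) gives $\|f\|_{P^c}\le e_n(f)+e^{-n}\|f\|$. Thus $f^\#$ satisfies a bound of the form \eqref{eq:oracle}. Without further evaluations, take a nearest point $v^*$ to $f^\#$ in $\bigcup_{S\in\cS}V_n(S)$. Then $\|f-v^*\|\le2\|f-f^\#\|+e_n(f)$.
\end{proof}

The factor $K$ in this theorem depends on $\cS$ in an unspecified way. When the tolerance is known, the procedure of Section 3 makes this dependence explicit.

\begin{theorem}\label{thm:uniform}
There are $C,c,K_0$, depending only on $d,\delta$, such that for every $\cS$, every $\epsilon\ge e^{-cn}$ and $K_0\le K\le1/\epsilon$,
\[
m^{\rm ad}\le(1+\delta)N+C\frac{WN}{\log^dK}.
\]
\end{theorem}

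\begin{proof}
Apply Theorem \ref{thm:pilot} with $K/2$ and $\delta/2$. If $P=\emptyset$, return zero. Otherwise apply Proposition \ref{prop:main}, with new random shifts, to the matrix $2M$, with $D=2R\sqrt d$ and $\delta/2$. Take $c=\min\{1,c_2\}$. Since $K_0\le e^{cn}$, a large $K_0$ ensures $n\ge n_0$. With probability at least $1-\delta$, the error is at most $K\epsilon/2$ outside $P$ and at most $2K_1\epsilon$ in $P$. It remains to take $K_0\ge4K_1$.
\end{proof}

\section{Lower bounds}

The lower bounds use large spaces of functions that vanish outside a cube and yet are close to a scaled Hermite space.

\begin{lemma}\label{lem:packet}
Let $0<\theta\le1/4$. There are $C_\theta,c_\theta>0$, depending on $d,\theta$, with the following property. Let $Q$ be a cube of side $a$, and let $a\beta\ge C_\theta$. There is a linear space $X$ of real functions with
\[
\dim X\ge(1-\theta)^{2d+1}\omega_d\Big(\frac{a\beta}{2\pi}\Big)^d
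\]
such that every $f\in X$ has the form $g1_Q$, where $g$ is real, has spectrum in $B_\beta$, and satisfies $\|g\|_{Q^c}\le e^{-c_\theta a\beta}\|f\|$.
\end{lemma}

\begin{proof}
Let $Q'\subset Q''\subset Q$ be concentric cubes, the first two of sides $(1-\theta)a$ and $(1-\theta/2)a$. Put $\chi=1_{Q''}*\psi_{\theta a/4,\,\theta\beta}$. Take $g=\tau\chi$, where $\tau$ is a real trigonometric polynomial with period cell $Q'$ and frequencies in $B_{(1-\theta)\beta}$. As $a\beta\to\infty$, the number of these frequencies is asymptotic to $\omega_d((1-\theta)^2a\beta/(2\pi))^d$.

For large $a\beta$ we have $\chi\ge1/2$ on $Q'$. Hence $\|\tau\|_{Q'}\le2\|g\|_Q$, and the bound on the dimension follows. The translates of $Q''$ by the periods overlap at most $2^d$ times, so the translates of $\chi$ sum to at most $2^d$. Therefore
\[
\|g\|_{Q^c}^2\le\Big(\sup_{Q^c}\chi\Big)\int\tau^2\chi\le2^d\Big(\sup_{Q^c}\chi\Big)\|\tau\|_{Q'}^2 .
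\]
Lemma \ref{lem:ker} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There are $c=c(d)>0$ and $c_0=c_0(\cS,\delta)>0$ such that the following hold whenever $K\ge2$ and $e^{-c_0n}\le\epsilon\le\delta/(2K)$.
\begin{enumerate}
\item[(a)] Suppose an adaptive method with $m$ evaluations returns a linear space $Y\subset L^2$ with $\dim Y\le cWN$, and that $\Pr\{\dist(f,Y)\le K\epsilon\}\ge1-\delta$ for every $f\in\cF$. Then $m\ge cWN/\log^dK$.
\item[(b)] $m^{\rm ad}\ge\max\{(1-\delta)N,\ cWN/\log^dK\}$.
\item[(c)] $m^{\rm non}\ge(1-2\delta)WN$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assumptions imply $\log K\le c_0n$ and $n\ge1/c_0$. By decreasing $c_0$ we may thus assume that $n$ is large.

The functions $|\det S|\sigma(S\,\cdot)$, $S\in\cS$, are equicontinuous and vanish outside a common bounded set. Cut this set into small cells. On each cell, one matrix attains the maximum in \eqref{eq:W} up to a small error. Fill the image of the cell under this matrix, up to small measure, with disjoint closed cubes. In this way we obtain finitely many $S_i\in\cS$, cubes $Q_i$ and numbers $0<b_i<\min_{Q_i}r$, such that the sets $S_i^{-1}Q_i$ are disjoint and
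\begin{equation}\label{eq:riemann}
\frac{d!\,\omega_d}{(2\pi)^d}\sum_i|Q_i|b_i^d\ge(1-\delta/8)W .
\end{equation}
These choices depend only on $\cS$ and $\delta$.

Given a cube $Q\subset\sqrt n\,Q_i$ of side $a$, apply Lemma \ref{lem:packet} with $\beta=b_i\sqrt n$, and compose the functions with $S_i$. Call the resulting space $X(Q)$. Its elements vanish outside $S_i^{-1}Q$. Since $\max_{Q_i}|u|^2+b_i^2<2$, Lemma \ref{lem:loc}(c) gives
\begin{equation}\label{eq:near}
e_n(f)\le\big(2e^{-c_\theta a\beta}+C'e^{-c'n}\big)\|f\|,\qquad f\in X(Q),
\end{equation}
where $C',c'$ depend on $\cS,\delta$.

\emph{Proof of (a).} Take $\theta=1/4$. Pack each $\sqrt n\,Q_i$ with disjoint cubes whose side satisfies $a\beta=C_2\log K$, where $C_2=C_2(d)$ is large. For small $c_0$ these cubes fill at least a fraction $2^{-d}$ of $\sqrt n\,Q_i$, and the factor in \eqref{eq:near} is at most $1/(2K)$. By \eqref{eq:riemann} we obtain spaces $X_1,\dots,X_J$ with disjoint supports. After passing to subspaces they have a common dimension $\ell$, and
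\[
J\ge c_3\frac{WN}{\log^dK},\qquad \ell\ge c_3\log^dK,\qquad c_3=c_3(d)\in(0,1).
\]

Choose $j$ uniformly, and then choose $f$ uniformly on the sphere of radius $2K\epsilon$ in $X_j$. Then $f\in\cF$. Fix the internal randomness of the method, and let $Y_0$ be its output for the zero function. The points used for the zero function meet at most $m$ of the supports. Hence the output for $f$ is also $Y_0$, except with probability at most $m/J$. The spaces $X_j$ are orthogonal, so the projection onto $Y_0$ satisfies
\[
\E\frac{\|\Pi_{Y_0}f\|^2}{\|f\|^2}\le\frac{\dim Y_0}{J\ell}\le\frac14
\]
if $c\le c_3^2/4$. The inequality $\dist(f,Y_0)\le K\epsilon$ requires this ratio to be at least $3/4$. So the probability of success is at most $m/J+1/3$. Averaging over the internal randomness gives $3/4\le m/J+1/3$, which proves (a).

Taking $Y=\operatorname{span}\{f^\#\}$ gives the second bound in (b).

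\emph{A dimension argument.} Let $X$ be a space of dimension $\ell$ whose unit ball lies in $\cF$. Let $f$ be $(2\ell)^{-1/2}$ times a standard Gaussian vector of $X$. Then $f\in\cF$ with probability $1-o(1)$ as $\ell\to\infty$.

Suppose that at most $(1-\delta/2)\ell$ evaluations are made at points where $X$ does not vanish identically. Condition on the internal randomness and on the observed values. Then $f$ is Gaussian with covariance $(2\ell)^{-1}I$ on an affine subspace of dimension at least $\delta\ell/2$. This also holds for adaptive points, by conditioning on one value at a time. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Since $(K\epsilon)^2\le\delta/16$, the conditional probability of $\|f-f^\#\|\le K\epsilon$ is at most
\[
\Pr\{\chi^2_{\lceil\delta\ell/2\rceil}\le\delta\ell/8\}=o(1).
\]
Consequently, a method satisfying \eqref{eq:task} makes more than $(1-\delta/2)\ell$ such evaluations with probability at least $1-\delta-o(1)$.

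The choice $X=V_n(S)$ now gives the first bound in (b).

\emph{Proof of (c).} Use the spaces $X(\sqrt n\,Q_i)$, of dimensions $\ell_i$. If $\theta$ is small in terms of $d,\delta$ and $n$ is large, then \eqref{eq:riemann} gives $\sum_i\ell_i\ge(1-\delta/4)WN$. Here $a\beta$ is a fixed multiple of $n$. So \eqref{eq:near} shows that the unit balls of these spaces lie in $\cF$ when $c_0$ is small.

The law of a nonadaptive design does not depend on $f$. By the dimension argument, the expected number of its points in $\sqrt n\,S_i^{-1}Q_i$ is at least $(1-\delta-o(1))(1-\delta/2)\ell_i$ for every $i$. These sets are disjoint. Hence
\[
m\ge(1-\delta-o(1))(1-\delta/2)(1-\delta/4)WN\ge(1-2\delta)WN .\qedhere
\]
\end{proof}

\begin{remark}
Since $\dim V_{\kappa n}\le\kappa^dN$, part (a) shows that the count in Theorem \ref{thm:pilot} has the optimal order once $W\ge\kappa^d/c$. Next, an inequality of the form \eqref{eq:oracle} implies \eqref{eq:task} with the factor $2K$ for $\epsilon\ge e^{-cn}$. Parts (b) and (c) therefore show that, for large $n$, both counts in Theorem \ref{thm:oracle} are sharp up to factors $1+O(\delta)$. This remains true if $K$ is allowed to grow like $e^{o(n)}$.
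\end{remark}

\section{Conclusions}

We have determined the number of evaluations needed when the scaling of a Hermite function approximation is unknown. Consider one factor in $[1,A]$ per coordinate. In the common range of Theorems \ref{thm:uniform} and \ref{thm:lower},
\[
m^{\rm ad}\asymp N\Big(1+\Big(\frac{1+\log A}{\log K}\Big)^d\Big),\qquad m^{\rm non}\gtrsim N(1+\log A)^d,
\]
with constants depending only on $d,\delta$. For large $A$, a number of points linear in $N$ is thus possible exactly when one samples adaptively and accepts a power of $A$ as a factor in the error. When the points must be fixed in advance, an asymptotically optimal density is the envelope in \eqref{eq:W}. On the line it is proportional to $1/|y|$ across the range of uncertain scales. This gives a precise relation between the distribution of the points and the scaling.

Several questions are not settled here.
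\begin{itemize}
\item \emph{Unknown tolerance.} Theorem \ref{thm:oracle} needs no tolerance, but the sharp dependence on $K$ in Theorem \ref{thm:uniform} does. We do not know whether one method can have both properties.
\item \emph{Constants.} We have not tracked the dependence on $d$ and $\delta$, and the method of Section 4 searches through all subsets of a fixed but large set. The results do not address the case where $d$ grows with $n$.
\item \emph{Gamma parameters.} For Laguerre functions the local bandwidth is unbounded near the origin, so the arguments need a separate treatment there.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Adcock} B. Adcock, Optimal sampling for least-squares approximation, arXiv:2409.02342.
\bibitem{CP} X. Chen and E. Price, Active regression via linear-sample sparsification, Proc. COLT, 2019.
\bibitem{CD} A. Chkifa and M. Dolbeault, Randomized least-squares with minimal oversampling and interpolation in general spaces, SIAM J. Numer. Anal. 62 (2024).
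\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013).
\bibitem{CM} A. Cohen and G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017).
\bibitem{Daub} I. Daubechies, Time-frequency localization operators: a geometric phase space approach, IEEE Trans. Inform. Theory 34 (1988).
\bibitem{DC} M. Dolbeault and A. Cohen, Optimal pointwise sampling for $L^2$ approximation, J. Complexity 68 (2022).
\bibitem{Efron} B. Efron, The convex hull of a random set of points, Biometrika 52 (1965).
\bibitem{EST} M. Eigel, R. Schneider and P. Trunschke, Convergence bounds for empirical nonlinear least-squares, ESAIM Math. Model. Numer. Anal. 56 (2022).
\bibitem{FB} P. Feng and Y. Bresler, Spectrum-blind minimum-rate sampling and reconstruction of multiband signals, Proc. IEEE ICASSP, 1996.
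\bibitem{Folland} G. B. Folland, Harmonic Analysis in Phase Space, Princeton University Press, 1989.
\bibitem{HY1} H. Hu and H. Yu, Scaling optimized Hermite approximation methods, arXiv preprint, 2024.
\bibitem{HY2} H. Hu and H. Yu, Scaling optimized spectral approximations on unbounded domains: the generalized Hermite and Laguerre methods, arXiv:2602.03083.
\bibitem{Kov} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, Proc. Amer. Math. Soc. 129 (2001).
\bibitem{Landau} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).
\bibitem{ME} M. Mishali and Y. C. Eldar, Blind multiband signal reconstruction: compressed sensing for analog signals, IEEE Trans. Signal Process. 57 (2009).
\bibitem{NJZ} A. Narayan, J. D. Jakeman and T. Zhou, A Christoffel function weighted least squares algorithm for collocation approximations, Math. Comp. 86 (2017).
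\bibitem{Saleh} Y. Saleh, Convergence theory for Hermite approximations under adaptive coordinate transformations, arXiv:2604.16975.
\bibitem{Tang} T. Tang, The Hermite spectral method for Gaussian-type functions, SIAM J. Sci. Comput. 14 (1993).
\bibitem{TZ} T. Tang and T. Zhou, On discrete least square projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification, SIAM J. Sci. Comput. 36 (2014); arXiv:1403.6579.
\bibitem{XSC} M. Xia, S. Shao and T. Chou, Efficient scaling and moving techniques for spectral methods in unbounded domains, SIAM J. Sci. Comput. 43 (2021).
\end{thebibliography}

\end{document}
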